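# On Deciding Ground Reducibility of Constrained Terms over the Integers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Checking sufficient completeness of a constrained rewrite system calls for a test of ground reducibility: does every ground instance of a term contain an instance of a left-hand side? This paper determines which constraints admit such a test, for linear terms over the integers with interpreted symbols zero, successor, predecessor, $+$, $-$, and optionally $\times$. Fix finitely many Presburger-definable predicates, and let left-hand sides use them without negation. Then ground reducibility is decidable exactly when every predicate is a finite union of cosets of subgroups. The decidable cases are EXPTIME-complete, except that with $\times$ and a non-periodic predicate the problem is equivalent to zero testing for succinct arithmetic circuits. In particular, it is decidable for positive Diophantine constraints, whose satisfiability is undecidable. The main tool is an exponential height bound for constraint-complete tree automata with polynomial disequality constraints. The bound holds over every field, provided that interpreted symbols have degree at most one in each argument.

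## 1 Introduction

In the constrained rewriting studied by Nishida, Sakai and Nakano [16], interpreted symbols have two roles. Matching sees them as syntax, whereas constraints see the values that they compute. Those authors construct a *constrained tree automaton* (CTA) for the ground instances of a finite set $T$ of constrained terms, with a view to proving reduction-completeness and sufficient completeness. Since accessibility of states is undecidable in general, they propose to use a sufficient condition for emptiness.

When rules also rewrite constructor terms, sufficient completeness depends on whether terms *contain* an instance of $T$. Indeed, a symbol $f$ is absent from all ground normal forms exactly when $f(x_1,\dots,x_r)$ is *ground reducible*. For ordinary rewriting, where a repeated variable compares subterms syntactically, ground reducibility is decidable [18, 12], and Comon and Jacquemard proved it EXPTIME-complete [9]. This suggests a question: *which comparisons between the values of subterms keep ground reducibility decidable, and at what cost?*

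Earlier work treats constrained systems by tree grammars [7], tree automata with constraints modulo flat theories [4], and one counter with disequality tests [2]. Quasi-reducibility, which asks for a redex at the root, is decidable for a class of left-linear logically constrained systems with decidable theories [15]. Closest to our setting is the zeroness test for polynomial register automata based on Hilbert's basis theorem [20, 6]. It can decide emptiness of the integer automata used below, if an extra register multiplies all tested polynomials. It gives no elementary bound, however, as zeroness is not primitive recursive in general [5].

This paper answers the question for every finite set $\mathcal P$ of Presburger-definable predicates. Terms are linear, the constraints in $T$ use $\mathcal P$ without negation, and the interpreted symbols are as shown (Theorem 19 in Section 5).

| Predicates in $\mathcal P$ | $\mathsf 0,\mathsf s,\mathsf p,+,-$ | $\mathsf 0,\mathsf s,\mathsf p,+,-,\times$ |
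|---|---|---|
| all periodic | EXPTIME-complete | EXPTIME-complete |
| all finite unions of cosets, not all periodic | EXPTIME-complete | equivalent to SuccinctEquSLP |
| otherwise | undecidable | undecidable |

Here SuccinctEquSLP is zero testing for succinctly described arithmetic circuits, which is solvable in randomized exponential time.

The upper bounds rest on a height bound for *constraint-complete* CTAs with polynomial disequality constraints (Section 3). It extends the exponential bound of Comon and Jacquemard from syntax to values, and borrows their distinction between close and remote constraints. The automaton to which we apply it is built without satisfiability tests (Section 4). This matters because, with $\times$ and $=$, one cannot even decide whether a constrained term has a ground instance [13].

## 2 Preliminaries

This section fixes notation, following [16, 8], and states the problem.

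Let $\mathcal F$ and $\mathcal G$ be disjoint finite signatures and $\mathcal P$ a set of predicates. A structure $\mathcal S$ interprets $\mathcal G$ and $\mathcal P$. A ground term over $\mathcal G$ is *interpretable* and has a *value* in $\mathcal S$. The *size* $|t|$ of a term is its number of symbols, and constants have *height* 1.

A *constraint* is a quantifier-free formula over $\mathcal G$ and $\mathcal P$. It is *positive* if it is built from atoms, $\top$ and $\bot$ by $\wedge$ and $\vee$. A *constrained term* $t_{[\phi]}$ consists of a linear term $t$ over $\mathcal F\cup\mathcal G$ and a constraint $\phi$ whose variables occur in $t$. We omit $[\top]$. The set $G(t_{[\phi]})$ consists of the ground terms $t\theta$ such that $\theta$ maps the variables of $\phi$ to interpretable terms and $\phi\theta$ holds. For a set $T$, we write $G(T)$ for the union of these sets.

A CTA has a finite set $Q$ of states, some of them final, and finitely many rules $f(q_1,\dots,q_r)\xrightarrow{\phi}q$. The variables of $\phi$ have the form $\langle\pi\rangle$, where $\pi$ is a position. Write $L_q$ for the set of ground terms that move to $q$. The rule puts $t=f(t_1,\dots,t_r)$ in $L_q$ if $t_i\in L_{q_i}$ for all $i$ and $\phi$ holds when $\langle\pi\rangle$ is read as the value of $t|_\pi$. The CTA is *constraint-complete* if, for each rule and all $t_i\in L_{q_i}$, every subterm $t|_\pi$ mentioned in $\phi$ exists and is interpretable. We use only such automata.

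We consider three signatures over $\mathbb Z$, where $\mathsf s$ and $\mathsf p$ are successor and predecessor and $-$ is binary:
$$\mathcal G_{\rm int}=\{\mathsf 0,\mathsf s,\mathsf p\},\qquad \mathcal G_{\rm lin}=\mathcal G_{\rm int}\cup\{+,-\},\qquad \mathcal G_{\rm ring}=\mathcal G_{\rm lin}\cup\{\times\}.$$

**Definition 1.** A ground term is *reducible* by $T$ if one of its subterms is in $G(T)$. A constrained term is *ground reducible* by $T$ if all its ground instances are reducible.

For fixed $\mathcal G$ and finite $\mathcal P$, the problem $\mathrm{GR}(\mathcal G,\mathcal P)$ takes a signature $\mathcal F$ with arities in unary, a finite set $T$ of constrained terms with positive constraints, and a constrained term $t_{[\neg\psi]}$ with $\psi$ positive. It asks whether $t_{[\neg\psi]}$ is ground reducible by $T$.

Taking $\psi=\bot$ gives an unconstrained $t$, which suffices for all our lower bounds. Negated predicates in $T$ can be modelled by adding their complements to $\mathcal P$.

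*Example 2.* Over $\mathcal G_{\rm ring}$ and $\mathcal F=\{\mathsf f/1\}$, let
$$T=\{\ \mathsf p(x),\ \ x-y,\ \ \mathsf s(x)_{[x=\mathsf s(\mathsf 0)]},\ \ (x+y)_{[x+y=\mathsf s(\mathsf s(\mathsf 0))]},\ \ \mathsf f(x)_{[x\times x=x]}\ \}.$$
There are infinitely many irreducible interpretable terms, but by induction each has value 0 or 1. Looking at an innermost $\mathsf f$ shows that $\mathsf f(x)$ is ground reducible, although $\mathsf f(\mathsf s(\mathsf s(\mathsf 0)))\notin G(T)$.

A *straight-line program* (SLP) is a sequence of instructions $v_i:=1$ or $v_i:=v_j\circ v_k$, where $j,k<i$ and $\circ\in\{+,-,\times\}$. Its value is that of its last instruction. The problem EquSLP asks whether this integer is zero. It is in coRP [19] and is equivalent to polynomial identity testing for arithmetic circuits [1].

A *succinct* SLP has $2^k$ instructions and is given by a Boolean circuit mapping each $k$-bit address to its instruction. An instruction that violates the condition on addresses is read as $v_i:=1$. SuccinctEquSLP asks whether a succinct SLP has value zero. Reductions are polynomial-time many-one, and "exponential" means $2^{\rm poly}$. We use the following standard fact.

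**(CT)** Fix an exponential-time Turing machine. From its input one can compute, in polynomial time, a succinct SLP in which the bits of the final tape occur as values $v_i\in\{0,1\}$, at addresses computable in polynomial time.

This is the circuit for the computation table [17, Chapter 20], with $\neg x$ written as $1-x$ and $x\wedge y$ as $x\times y$.

## 3 Bounding the Height of Accepted Terms

This section shows that a CTA which tests only polynomial disequalities accepts a term of bounded height, if it accepts any. We work over an arbitrary field $K$.

**Definition 3.** A structure is *polynomial of degree* $e\ge1$ if its universe is contained in $K$ and each $g\in\mathcal G$ is interpreted by a polynomial $I_g$ over $K$ of degree at most $e$ in each argument. A CTA is *disequational* if each constraint has the form $P\neq0$, where $P$ is a polynomial over $K$ in the variables $\langle\pi\rangle$. We regard all such disequalities as available predicates.

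The three integer signatures have $e=1$. Conjunctions of disequalities can be expressed by products, and disjunctions by several rules.

*Example 4.* The irreducible interpretable terms of Example 2 form $L_q$ in the following CTA:
$$\mathsf 0\to q,\quad q\times q\to q,\quad \mathsf s(q)\xrightarrow{\langle1\rangle-1\ne0}q,\quad q+q\xrightarrow{\langle1\rangle+\langle2\rangle-2\ne0}q,\quad \mathsf f(q)\xrightarrow{\langle1\rangle^2-\langle1\rangle\ne0}q_f .$$
Every constraint is satisfiable, yet $q_f$ is inaccessible.

Fix a polynomial structure and a constraint-complete disequational CTA with $n$ states. Let $W$ be a finite suffix-closed set of positions containing $\varepsilon$ and all positions used in constraints. Let $d\ge1$ bound the lengths of these positions, and let $D\ge1$ bound the total degrees of the constraints. We first record the values that a rule can see.

**Definition 5.** Put $I_f=0$ for $f\in\mathcal F$. For a symbol $f$ of arity $r$, define $\hat f:(K^W)^r\to K^W$ by
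$$\hat f(y_1,\dots,y_r)_\varepsilon=I_f\big((y_1)_\varepsilon,\dots,(y_r)_\varepsilon\big),\qquad \hat f(y_1,\dots,y_r)_{i.\pi}=\begin{cases}(y_i)_\pi&\text{if } i\le r,\\0&\text{otherwise.}\end{cases}$$
The *window* of a ground term is given by $w(f(t_1,\dots,t_r))=\hat f(w(t_1),\dots,w(t_r))$.

If $\pi\in W$ and $t|_\pi$ exists and is interpretable, then $w(t)_\pi$ is its value. Constraint-completeness therefore gives, for $t=f(t_1,\dots,t_r)$,
$$t\in L_q\iff \text{some rule } f(q_1,\dots,q_r)\xrightarrow{P\ne0}q \text{ has all } t_i\in L_{q_i}\text{ and }P(w(t))\ne0. \tag{1}$$

Next, we describe contexts by polynomials.

**Definition 6.** A *step* $\tau$ from $q$ to $q'$ consists of a rule $f(q_1,\dots,q_r)\xrightarrow{P_\tau\ne0}q'$, an index $i$ with $q_i=q$, and terms $u_j\in L_{q_j}$ for $j\ne i$. With $t$ and the variable vector $x=(x_\pi)_{\pi\in W}$ in the $i$-th place, put
$$\tau[t]=f(u_1,\dots,t,\dots,u_r),\qquad \alpha_\tau(x)=\hat f(w(u_1),\dots,x,\dots,w(u_r)).$$
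A *chain* $C=\tau_1\cdots\tau_\ell$ is a possibly empty sequence of steps, each starting in the state where the previous one ends. Put
$$C[t]=\tau_\ell[\cdots\tau_1[t]\cdots],\qquad \alpha_C=\alpha_{\tau_\ell}\circ\dots\circ\alpha_{\tau_1},\qquad g_C=\prod_{j=1}^{\ell}P_{\tau_j}\circ\alpha_{\tau_1\cdots\tau_j}.$$
The *size* of $C$ is $|C|=|C[t]|-|t|$.

All polynomials here are formal. We have $g_{CE}=g_C\cdot(g_E\circ\alpha_C)$. By (1), a chain $C$ from $q$ to $q'$ satisfies
$$t\in L_q\ \text{ and }\ g_C(w(t))\ne0\quad\Longrightarrow\quad C[t]\in L_{q'}. \tag{2}$$

If $C$ has $\ell$ steps and $|\pi|\le\ell$, then coordinate $\pi$ of $\alpha_C$ depends only on $x_\varepsilon$. This follows by induction on $\ell$: a step computes coordinate $\varepsilon$ from the previous coordinate $\varepsilon$, while coordinate $i.\pi$ is either constant or the previous coordinate $\pi$. In particular, **after at least $d$ steps, $\alpha_C$ depends only on $x_\varepsilon$**. Hence
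$$g_C(x)=N_C(x)\,R_C(x_\varepsilon),$$
where the *near part* $N_C$ is the product of the factors with $j\le d$, and the *remote part* $R_C$ is the product of the others. The near part has degree at most $dDe^d$. The remote part may have large degree, but it has only one variable.

*Example 7.* In Example 4, take $d=1$ and the chain with $C[t]=\mathsf f(\mathsf s(t)+\mathsf s(\mathsf 0))$. Writing $z=x_\varepsilon$, we get $N_C=z-1$ and $R_C=z(z+1)(z+2)$.

Define
$$M=(dDe^d+1)^{|W|},\qquad B=D(nM+d)\,e^{nM+2d},\qquad H=nM(BM+1).$$

The argument has three parts. Near parts lie in a space of dimension at most $M$, which limits how often they can prevent pumping. Treating the value in the hole as an indeterminate, we then shorten a chain until its remote part has at most $B$ roots. Finally, a long branch of a smallest term carries so many different values that these roots can be avoided.

The first part is the triangular criterion for linear independence [3].

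**Lemma 8.** *Let $C_1,\dots,C_m$ be chains and $y_1,\dots,y_m$ vectors over an extension field of $K$. If $N_{C_j}(y_j)\ne0$ for all $j$, and $N_{C_j}(y_i)=0$ for all $i<j$, then $m\le M$.*

*Proof.* The matrix $(N_{C_j}(y_i))$ is triangular with nonzero diagonal, so the $N_{C_j}$ are linearly independent. There are at most $M$ monomials of degree at most $dDe^d$ in $|W|$ variables. ∎

**Lemma 9.** *For every chain $C$ with $g_C\ne0$, there is a chain $C'$ between the same states such that $|C'|\le|C|$, $N_{C'}=N_C$, $R_{C'}\neq0$, and $\deg R_{C'}\le B$.*

*Proof.* If $C$ has at most $d$ steps, then $R_C=1$ and we take $C'=C$. Otherwise write $C=C_0C_1$, where $C_0$ has $d$ steps. Then $\alpha_{C_0}(x)=\gamma(x_\varepsilon)$ for some $\gamma\in K[z]^W$. Every chain $E$ between the same states as $C_1$ satisfies $N_{C_0E}=N_C$ and $R_{C_0E}(z)=g_E(\gamma)$.

Among these chains, choose $E=\tau_1\cdots\tau_m$ of least size with $g_E(\gamma)\ne0$. Since $C_1$ is a candidate, $|E|\le|C_1|$. Put $C'=C_0E$. It remains to bound the degree of $g_E(\gamma)$.

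For $0\le j\le m$, let $\gamma_j=\alpha_{\tau_1\cdots\tau_j}(\gamma)$ and $\rho_j=(\gamma_j)_\varepsilon$. Let $E_j=\tau_{j+1}\cdots\tau_m$, and let $q_j$ be its starting state. Then
$$0\ne g_E(\gamma)=g_{\tau_1\cdots\tau_j}(\gamma)\cdot N_{E_j}(\gamma_j)\cdot R_{E_j}(\rho_j). \tag{3}$$
Each $\rho_{j+1}$ is a polynomial in $\rho_j$. Thus the nonconstant ones are $\rho_0,\dots,\rho_{k-1}$, for some $0\le k\le m+1$.

Suppose $i<j<k$ and $q_i=q_j$. The chain $\tau_1\cdots\tau_iE_j$ is smaller than $E$, so
$$g_{\tau_1\cdots\tau_i}(\gamma)\cdot N_{E_j}(\gamma_i)\cdot R_{E_j}(\rho_i)=0.$$
The first factor is nonzero by (3). So is the third, because $R_{E_j}\ne0$ by (3) and $\rho_i$ is nonconstant. Hence $N_{E_j}(\gamma_i)=0$, whereas $N_{E_j}(\gamma_j)\ne0$. By Lemma 8 over $K(z)$, each state occurs at most $M$ times among $q_0,\dots,q_{k-1}$. Therefore $k\le nM$.

For $j\ge k+d$, the vector $\gamma_j$ depends only on the constant $\rho_k$, and so is constant. Thus fewer than $k+d$ factors of $g_E(\gamma)=\prod_{j=1}^m P_{\tau_j}(\gamma_j)$ are nonconstant. Each of these has degree at most $De^{d+j}\le De^{k+2d}$, so the total degree is at most $B$. ∎

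**Theorem 10.** *Consider a constraint-complete disequational CTA over a polynomial structure of degree $e$. For each accessible state $q$, every term of least size in $L_q$ has height at most $H$. If $e=1$, then*
$$H\le 3n^2D\,(dD+1)^{3|W|}.$$

*Proof.* Let $t\in L_q$ have least size, and fix a run taking $t$ to $q$. Let $t_1,\dots,t_h=t$ be the subterms along a longest branch, from the leaf upwards. Put $y_j=w(t_j)$ and $v_j=(y_j)_\varepsilon$. The run assigns a state $q_j$ to $t_j$. It also gives a chain $C_j$ from $q_j$ to $q$ with $C_j[t_j]=t$ and
$$N_{C_j}(y_j)\,R_{C_j}(v_j)\ne0 .$$
Let $C'_j$ be obtained from $C_j$ by Lemma 9.

Fix a state, and let $J$ be the set of indices at which it occurs. For $i<j$ in $J$, both $C_j[t_i]$ and $C_j'[t_i]$ are smaller than $t$, so neither is in $L_q$. By (2),
$$N_{C_j}(y_i)\,R_{C_j}(v_i)=0\qquad\text{and}\qquad N_{C_j}(y_i)\,R_{C'_j}(v_i)=0. \tag{4}$$
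If $v_i=v_j$, the first equation gives $N_{C_j}(y_i)=0$. By Lemma 8, each element of $K$ is therefore equal to $v_j$ for at most $M$ indices $j\in J$.

Now repeat the following until no index of $J$ remains. Select the largest remaining index $j$, and remove it together with every $i$ such that $R_{C'_j}(v_i)=0$. Since $R_{C'_j}$ has at most $B$ roots, each round removes at most $BM+1$ indices.

If $i<j$ are both selected, then $R_{C'_j}(v_i)\ne0$, so the second equation in (4) gives $N_{C_j}(y_i)=0$. By Lemma 8 there are at most $M$ rounds. Thus $|J|\le M(BM+1)$, and summing over the states gives $h\le H$.

For $e=1$, the inequality $d<M$ gives $B\le2nDM$, and hence $H\le3n^2DM^3$. ∎

Products of constraint-complete disequational CTAs are again of this kind. Accessibility and intersection emptiness are therefore decidable for such automata over $\mathcal G_{\rm ring}$ with integer coefficients.

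*Example 11.* Syntactic disequality is a case with $e=1$, by a variant of an encoding in [6]. Take $K=\mathbb Q(X)$, choose distinct integers $k_g\ge1$ for the symbols $g$, and put
$$I_g(x_1,\dots,x_r)=X^{k_g}\prod_{i=1}^r(x_i+4i-2).$$
Every value $v$ is a monic integer polynomial, divisible by $X$ and congruent to a power of $X$ modulo 2. So $v+4i-2$ is irreducible by Eisenstein's criterion, and its constant coefficient determines $i$. By unique factorization, distinct terms have distinct values. Theorem 10 thus recovers an exponential bound of the kind proved in [9].

## 4 Recognizing Irreducible Instances

This section constructs a disequational CTA for the irreducible instances of a constrained term, and then tests it for emptiness. From now on, $\mathcal G$ is one of the three integer signatures.

**Definition 12.** A relation $\Gamma\subseteq\mathbb Z^k$ is *equational* if it is defined by a positive combination of polynomial equations and polynomial congruences with integer coefficients and constant moduli. It is *periodic* if it is a union of cosets of $m\mathbb Z^k$ for some $m\ge1$.

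By the Smith normal form, every coset of a subgroup of $\mathbb Z^k$ is defined by linear equations and congruences. Finite unions of cosets are therefore equational. Periodic relations need only congruences.

Assume that all predicates in $\mathcal P$ are equational. Fix their definitions and a common multiple $m$ of the moduli used. Given an input $T$, $t_{[\neg\psi]}$, let $U$ be the set of subterms of $t$ and of the terms in $T$. Let $W$ consist of $\varepsilon$ and all suffixes of variable positions in these terms.

The *profile* of a ground term $u$ is the triple consisting of

- the set of terms in $U$ of which $u$ is an instance,
- the set of $\pi\in W$ such that $u|_\pi$ exists and is interpretable, and
- the vector $w(u)\bmod m$.

The terms in $U$ are linear and $W$ is suffix-closed. Hence the profile of $f(u_1,\dots,u_r)$ is an easily computed function $\delta_f(q_1,\dots,q_r)$ of the profiles $q_i$ of the $u_i$. We apply the same computation to all triples of this type, whether or not they arise from terms.

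A triple $q$ *fits* $\ell_{[\phi]}$ if its first component contains $\ell$ and its second contains the positions in $\ell$ of all variables of $\phi$. In that case, for positive $\phi$, we obtain a polynomial $P_{q,\ell,\phi}$ as follows.

1. Replace each variable by $\langle\pi\rangle$, where $\pi$ is its position in $\ell$, and each predicate by its definition.
2. Replace each congruence by $\top$ or $\bot$, according to the third component of $q$.
3. Translate $a=b$ to $(a-b)^2$, $\top$ to 0, $\bot$ to 1, conjunction to sum, and disjunction to product.

The result is nonnegative on integer vectors, and vanishes exactly when the formula from step 2 holds.

**Definition 13.** Let $P_q$ be the product of the $P_{q,\ell,\phi}$ over all $\ell_{[\phi]}\in T$ that $q$ fits. The states of the CTA $\mathcal A$ are the triples and one final state $q_f$. Whenever $q=\delta_f(q_1,\dots,q_r)$, it has the rule
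$$f(q_1,\dots,q_r)\xrightarrow{P_q\ne0}q .$$
If $q$ fits $t_{[\psi]}$, it also has the rule
$$f(q_1,\dots,q_r)\xrightarrow{P_q\cdot P_{q,t,\psi}\ne0}q_f .$$

**Lemma 14.** *The CTA $\mathcal A$ is constraint-complete and accepts exactly the irreducible terms in $G(t_{[\neg\psi]})$. It can be built in exponential time, and its bound $H$ is exponential in the input size.*

*Proof.* By induction, a term can move only to its own profile or to $q_f$, and $q_f$ occurs in no left-hand side. A rule mentions only positions in the second component of $\delta_f(q_1,\dots,q_r)$. This proves constraint-completeness.

A term $u$ with profile $q$ is in $G(T)$ exactly when $P_q(w(u))=0$. By (1) and induction, $L_q$ is the set of irreducible terms with profile $q$. Moreover, $u\in G(t_{[\neg\psi]})$ exactly when $q$ fits $t_{[\psi]}$ and $P_{q,t,\psi}(w(u))\ne0$. This identifies $L_{q_f}$.

The parameters $|U|$, $|W|$, $d$, $D$ and the arities are polynomial in the input size. So the numbers of states and rules, the sizes of the expanded polynomials, and $H$ are all exponential. ∎

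There can be too many terms of height $H$ to enumerate. Without multiplication we keep only a representative set of windows. With multiplication the values themselves become too long, so we describe a weighted sum over windows by an SLP.

**Theorem 15.** *Let $\mathcal P$ be a finite set of equational relations.*

1. *If $\times\notin\mathcal G$, or if all relations in $\mathcal P$ are periodic, then $\mathrm{GR}(\mathcal G,\mathcal P)$ is in EXPTIME.*
2. *In every case, $\mathrm{GR}(\mathcal G,\mathcal P)$ reduces to SuccinctEquSLP.*

*Proof.* Let $X^h_q$ be the set of windows of terms in $L_q$ of height at most $h$. By Theorem 10 and Lemma 14, ground reducibility is equivalent to $X^H_{q_f}=\emptyset$. Each $\hat f$ is affine in each vector argument. Thus, for any polynomial $F$, the composite $F\circ\hat f$ has degree at most $\deg F$ in each vector argument.

(1) For periodic predicates, choose definitions using only congruences. All constraints of $\mathcal A$ are then constant, and the ordinary emptiness test applies.

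Now suppose $\times\notin\mathcal G$. Say that $S\subseteq Y\subseteq\mathbb Z^W$ *represents $Y$ up to degree $k$* if every rational polynomial of degree at most $k$ that vanishes on $S$ vanishes on $Y$. For finite $Y$, Gaussian elimination finds such an $S$ with at most $(k+1)^{|W|}$ elements: map each point to the vector of its monomial values, and select a basis.

Put $S^0_q=\emptyset$. For $h=1,\dots,H$, form the set $Y^h_q$ of all $y=\hat f(y_1,\dots,y_r)$ such that $f(q_1,\dots,q_r)\xrightarrow{P\ne0}q$ is a rule, all $y_i\in S^{h-1}_{q_i}$, and $P(y)\ne0$. Select $S^h_q$ to represent $Y^h_q$ up to degree $DH$. By (1), $S^h_q\subseteq X^h_q$.

We show by induction that $S^h_q$ represents $X^h_q$ up to degree $D(H-h)$. The case $h=0$ is trivial. Let $F$ have degree at most $D(H-h)$ and be nonzero somewhere on $X^h_q$. For some rule as above, $(FP)\circ\hat f$ is then nonzero at a tuple in $\prod_iX^{h-1}_{q_i}$. It has degree at most $D(H-h+1)$ in each argument. By the induction hypothesis, we can replace the arguments one at a time by elements of $S^{h-1}_{q_i}$, keeping the value nonzero. Hence $F$ is nonzero somewhere on $Y^h_q$, and so somewhere on $S^h_q$.

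Taking $F=1$ shows that $X^H_{q_f}$ is empty exactly when $S^H_{q_f}$ is. Without $\times$, all coordinates have absolute value at most $2^H$, so monomial values have $O(DH^2)$ bits. Each $S^h_q$ has at most $(DH+1)^{|W|}$ elements. The computation therefore takes exponential time.

(2) Define $\omega^h_q:\mathbb Z^W\to\mathbb N$ by $\omega^0_q=0$ and
$$\omega^h_q(y)=\sum_{f(q_1,\dots,q_r)\xrightarrow{P\neq0}q}\ \ \sum_{\hat f(y_1,\dots,y_r)=y}P(y)^2\prod_{i=1}^r\omega^{h-1}_{q_i}(y_i).$$
All summands are nonnegative, so by (1) the support of $\omega^h_q$ is the finite set $X^h_q$. Put $\mu^h_q(F)=\sum_y\omega^h_q(y)F(y)$. Ground reducibility is equivalent to $\mu^H_{q_f}(1)=0$.

Let $F$ be a monomial of degree at most $2D(H-h)$. For each rule with target $q$, expand
$$(FP^2)(\hat f(y_1,\dots,y_r))=\sum c_{F_1,\dots,F_r}\,F_1(y_1)\cdots F_r(y_r),$$
where the $F_i$ are monomials of degree at most $2D(H-h+1)$. The rule contributes $\sum c_{F_1,\dots,F_r}\prod_i\mu^{h-1}_{q_i}(F_i)$ to $\mu^h_q(F)$. There are exponentially many triples $(h,q,F)$. Each expansion has exponentially many terms, with integer coefficients of exponential length. So an SLP for $\mu^H_{q_f}(1)$ can be written down in exponential time.

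It remains to make this SLP succinct. Prefix dummy instructions so that its length is $2^k$, with $k$ a fixed polynomial in the input size. Let the machine that writes it output tables of bits $a_{ij}$, $b_{ij}$ and $c_{i,\circ}$. They say that $j$ is the left operand of instruction $i$, that $j$ is its right operand, and that its type is $\circ\in\{1,+,-,\times\}$. By (CT), a succinct SLP computes these bits. Append instructions for
$$l_i=\sum_{j<i}a_{ij}v_j,\qquad r_i=\sum_{j<i}b_{ij}v_j,\qquad v_i=c_{i,1}+c_{i,+}(l_i+r_i)+c_{i,-}(l_i-r_i)+c_{i,\times}\,l_ir_i .$$
These form constant-size blocks indexed by $i$ and $j$, so each instruction is computable from its address in polynomial time. After padding, we obtain the required succinct SLP. ∎

The restriction on the constraint of $t$ cannot be dropped in the presence of $\times$ and $=$. For $T=\emptyset$, a term $t_{[\phi]}$ is ground reducible exactly when $\phi$ is unsatisfiable, and this is undecidable for equations [13].

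## 5 Classifying Presburger Predicates

This section proves the matching lower bounds. We first determine what a predicate can express positively. Conant [10] proved a related dichotomy for first-order definability; we need definitions without quantifiers or negation.

**Lemma 16.** *Let $\Gamma\subseteq\mathbb Z^k$ be Presburger-definable.*

1. *If $\Gamma$ is not a finite union of cosets, then $x\ne y$ is equivalent to a positive constraint over $\mathcal G_{\rm lin}$ and $\Gamma$.*
2. *If $\Gamma$ is a finite union of cosets but is not periodic, then $y=0$ is equivalent to such a constraint.*

*Proof.* (1) By [11], applied in each orthant, $\Gamma$ is a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$. Replacing $\mathbb N$ by $\mathbb Z$ gives a finite union of cosets, which must be strictly larger than $\Gamma$. So for one of these sets there is a point $a=b+\sum_ic_ip_i\notin\Gamma$ with $c_i\in\mathbb Z$.

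Put $v=(\max_i|c_i|)\sum_ip_i$. Then $a+jv\in\Gamma$ for every $j\ge1$. Consequently
$$\Gamma(a+(x-y)v)\ \vee\ \Gamma(a+(y-x)v)$$
holds exactly when $x\ne y$. All its arguments can be written as terms over $\mathcal G_{\rm lin}$.

(2) Write $\Gamma$ as a finite union of cosets, and let $\Gamma_1$ be the union of those whose subgroups have finite index. Then $\Gamma_1$ is a union of cosets of some $m\mathbb Z^k$, so there is $a\in\Gamma\setminus\Gamma_1$. Each remaining subgroup spans a proper subspace of $\mathbb Q^k$. Choose $v\in m\mathbb Z^k$ outside these finitely many subspaces.

The point $a+yv$ never lies in $\Gamma_1$, and it lies in each remaining coset for at most one integer $y$. Thus $\Gamma(a+yv)$ holds for only finitely many $y$, including 0. After replacing $v$ by a sufficiently large multiple, it holds only for $y=0$. ∎

A disequality in $T$ forces an equality in irreducible terms. As for automata with equality constraints [8], this allows computations to be encoded.

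**Lemma 17.** *If a positive constraint $\nu(x,y)$ is equivalent to $x\neq y$, then $\mathrm{GR}(\mathcal G,\mathcal P)$ is undecidable, even for $\mathcal F=\{\mathsf c/4\}$.*

*Proof.* We reduce from halting of deterministic two-counter machines started in state 0 with empty counters [14]. Write $\underline k$ for the numeral $\mathsf s^k(\mathsf 0)$. Transitions on the first counter have the forms
$$(k,x,y)\to(k',\mathsf s(x),y),\qquad (k,\mathsf s(x),y)\to(k',x,y),\qquad (k,\mathsf 0,y)\to(k',\mathsf 0,y),$$
and similarly for the second. The machine halts when no transition applies.

First put in $T$ unconstrained terms that forbid every symbol of $\mathcal G\setminus\{\mathsf 0,\mathsf s\}$, and that forbid $\mathsf c$ directly below $\mathsf s$ or at the root of one of the first three arguments of $\mathsf c$. The remaining terms are finite lists $\mathsf c(\underline k,\underline a,\underline b,\mathsf c(\cdots))$ of configurations, ending in a numeral.

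For each transition $(k,\ell_1,\ell_2)\to(k',r_1,r_2)$, add $\mathsf c(\underline k,\ell_1,\ell_2,\mathsf 0)$, $\mathsf c(\underline k,\ell_1,\ell_2,\mathsf s(z))$, and
$$\mathsf c(\underline k,\ell_1,\ell_2,\mathsf c(z_0,z_1,z_2,z))_{[\nu(z_0,\underline{k'})\,\vee\,\nu(z_1,r_1)\,\vee\,\nu(z_2,r_2)]}.$$
A list is now irreducible exactly when each non-halting configuration in it is followed by its successor. So $\mathsf c(\mathsf 0,\mathsf 0,\mathsf 0,z)$ has an irreducible ground instance exactly when the machine halts. ∎

The next reduction uses both roles of interpreted symbols: multiplication by zero hides a label from the constraints but leaves it visible to matching.

**Lemma 18.**

1. *If a positive constraint is equivalent to $y=0$, then SuccinctEquSLP reduces to $\mathrm{GR}(\mathcal G_{\rm ring},\mathcal P)$, even for $\mathcal F=\emptyset$.*
2. *$\mathrm{GR}(\mathcal G,\mathcal P)$ is always EXPTIME-hard.*

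*Proof.* (1) Let the SLP be given by a Boolean circuit $\beta$ of fan-in two, with $b$ wires including inputs and outputs. By adding a comparator, we may assume that all instructions respect the condition on addresses. Consider the linear term
$$\mathrm{node}(\bar x,y)=\mathsf s\Big(\mathsf p\big(y+(\mathsf 0\times(x_1+(x_2+\dots+x_b)))\big)\Big).$$
Call its ground instances *nodes*. A node has the same value as its part $y$. Read $x_j$ as the bit on wire $j$, with root $\mathsf 0$ meaning 0 and root $\mathsf s$ meaning 1. We require of every node that:

- (a) each $x_j$ has root $\mathsf 0$ or $\mathsf s$;
- (b) the bits respect every gate of $\beta$;
- (c) if the output bits give type 1, then $y=\mathsf s(\mathsf 0)$, and if they give an operation $\circ$, then $y$ is an instance of $\mathrm{node}(\bar x',y')\circ\mathrm{node}(\bar x'',y'')$;
- (d) in the latter case, the input bits of $\bar x'$ and $\bar x''$ spell the two operand addresses in the output bits of $\bar x$.

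A violation of (a), (b) or (d) is witnessed by the root symbols of a constant number of the $x_j,x'_j,x''_j$. A violation of (c) is witnessed by the type bits and by a path in $y$ that follows the required term until it meets a wrong symbol. Each witness is a linear term of polynomial size, and there are polynomially many. Put them all in $T$.

Let $t$ be $\mathrm{node}(\bar x,y)$ with every input variable $x_j$ replaced by $\mathsf s(z_j)$, so that it carries the last address. Finally, add $t_{[y=0]}$ to $T$, using the given constraint.

By induction on size, an irreducible node with address $i$ has value $v_i$. So if $t$ has an irreducible instance, the SLP has nonzero value.

Conversely, suppose that the value is nonzero. Unfold the SLP into a term satisfying (a)–(d), writing bits as $\mathsf 0$ and $\mathsf s(\mathsf 0)$. This term contains no unintended nodes, because $\mathsf p$ occurs only directly below the roots of the intended ones. It is therefore an irreducible instance of $t$. Thus $t$ is ground reducible exactly when the SLP has value zero.

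(2) By (CT), deciding whether a succinct SLP has even value is EXPTIME-hard. Use the same construction, placing in $\mathcal F$ those of $+,-,\times$ that are not in $\mathcal G$. Give each node one more bit. Require this bit to be 1 for type 1, and otherwise to be the result modulo 2 of applying $\circ$ to the extra bits of the two operands. Violations again have linear witnesses.

Replace $t_{[y=0]}$ by the unconstrained instance of $t$ whose extra bit is $\mathsf 0$. In an irreducible node with address $i$, the extra bit is $v_i\bmod2$. As before, $t$ is ground reducible exactly when the value of the SLP is even. ∎

**Theorem 19.** *Let $\mathcal G$ be $\mathcal G_{\rm lin}$ or $\mathcal G_{\rm ring}$, and let $\mathcal P$ be a finite set of Presburger-definable relations. Then $\mathrm{GR}(\mathcal G,\mathcal P)$ is decidable if and only if every relation in $\mathcal P$ is a finite union of cosets. In that case:*

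1. *if $\mathcal G=\mathcal G_{\rm lin}$ or all relations in $\mathcal P$ are periodic, it is EXPTIME-complete;*
2. *otherwise, it is polynomial-time many-one equivalent to SuccinctEquSLP.*

*Proof.* If some relation is not a finite union of cosets, Lemmas 16(1) and 17 give undecidability. Otherwise all relations are equational, and Theorem 15 gives the upper bounds. The lower bound in case 1 is Lemma 18(2). In case 2 it follows from Lemmas 16(2) and 18(1). ∎

The same lemmas settle the four integer predicates used in [16].

**Corollary 20.** *Let $\mathcal P\subseteq\{=,\ne,\le,<\}$. Then $\mathrm{GR}(\mathcal G_{\rm int},\mathcal P)$ is EXPTIME-complete if $\mathcal P\subseteq\{=\}$, and undecidable otherwise.*

*Proof.* The first case follows from Theorem 15(1) and Lemma 18(2). For the second, apply Lemma 17 with $x\ne y$, with $x<y\vee y<x$, or with $\mathsf s(x)\le y\vee\mathsf s(y)\le x$. ∎

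## 6 Conclusion

We classified ground reducibility of linear constrained terms over $\mathcal G_{\rm lin}$ and $\mathcal G_{\rm ring}$, for all finite sets of Presburger predicates used positively. The decidable cases follow from one height bound for constraint-complete disequational CTAs, which covers both syntactic and arithmetic comparison of subterms. With multiplication and equality, a deterministic exponential-time test exists if and only if SuccinctEquSLP is in EXPTIME.

Two questions are left open. The first is to classify arbitrary Presburger predicates over $\mathcal G_{\rm int}$, where Lemma 16 does not apply because constraints cannot add or subtract variables. The second is whether, over $\mathcal G_{\rm lin}$, the tested term may carry an arbitrary Presburger constraint. This would be useful in rewriting induction, where the constraint of a goal accumulates earlier case distinctions.

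## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen & P. B. Miltersen (2009): *On the Complexity of Numerical Analysis*. SIAM Journal on Computing 38(5), pp. 1987–2006.

[2] S. Almagor, N. Cohen, G. A. Pérez, M. Shirmohammadi & J. Worrell (2020): *Coverability in 1-VASS with Disequality Tests*. In: CONCUR 2020. arXiv:1902.06576.

[3] L. Babai & P. Frankl (1992): *Linear Algebra Methods in Combinatorics*. Lecture notes, University of Chicago.

[4] L. Barguñó, C. Creus, G. Godoy, F. Jacquemard & C. Vacher (2013): *Decidable Classes of Tree Automata Mixing Local and Global Constraints Modulo Flat Theories*. Logical Methods in Computer Science 9(2). arXiv:1302.6960.

[5] M. Benedikt, T. Duff, A. Sharad & J. Worrell (2017): *Polynomial Automata: Zeroness and Applications*. In: LICS 2017.

[6] A. Boiret, R. Piórkowski & J. Schmude (2018): *Reducing Transducer Equivalence to Register Automata Problems Solved by "Hilbert Method"*. In: FSTTCS 2018. arXiv:1806.04361.

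[7] A. Bouhoula & F. Jacquemard (2012): *Sufficient Completeness Verification for Conditional and Constrained TRS*. Journal of Applied Logic 10(1), pp. 127–143.

[8] H. Comon, M. Dauchet, R. Gilleron, F. Jacquemard, D. Lugiez, C. Löding, S. Tison & M. Tommasi (2007): *Tree Automata Techniques and Applications*.

[9] H. Comon & F. Jacquemard (2003): *Ground Reducibility is EXPTIME-complete*. Information and Computation 187(1), pp. 123–153.

[10] G. Conant (2018): *There Are No Intermediate Structures between the Group of Integers and Presburger Arithmetic*. Journal of Symbolic Logic 83(1). arXiv:1603.00454.

[11] S. Ginsburg & E. H. Spanier (1966): *Semigroups, Presburger Formulas, and Languages*. Pacific Journal of Mathematics 16(2), pp. 285–296.

[12] D. Kapur, P. Narendran & H. Zhang (1987): *On Sufficient-Completeness and Related Properties of Term Rewriting Systems*. Acta Informatica 24(4), pp. 395–415.

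[13] Y. Matiyasevich (1993): *Hilbert's Tenth Problem*. MIT Press.

[14] M. Minsky (1967): *Computation: Finite and Infinite Machines*. Prentice-Hall.

[15] N. Nishida, M. Kojima & Y. Nakamura (2025): *Difference of Constrained Patterns in Logically Constrained Term Rewrite Systems (Full Version)*. arXiv:2507.04080.

[16] N. Nishida, M. Sakai & Y. Nakano (2013): *On Constructing Constrained Tree Automata Recognizing Ground Instances of Constrained Terms*. arXiv:1311.5567.

[17] C. H. Papadimitriou (1994): *Computational Complexity*. Addison-Wesley.

[18] D. A. Plaisted (1985): *Semantic Confluence Tests and Completion Methods*. Information and Control 65, pp. 182–215.

[19] A. Schönhage (1979): *On the Power of Random Access Machines*. In: ICALP 1979, LNCS 71, pp. 520–529.

[20] H. Seidl, S. Maneth & G. Kemper (2018): *Equivalence of Deterministic Top-Down Tree-to-String Transducers Is Decidable*. Journal of the ACM 65(4).
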